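\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{res}[thm]{Result}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ez}{\mathbb{E}_{\mathcal P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\op}[1]{\|#1\|_{\rm op}}
\newcommand{\fr}[1]{\|#1\|_{\rm F}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Clip}{Clip}
\allowdisplaybreaks

\begin{document}
\title{Universality of feature learning in nonlinear autoencoders\\ at linear width and any depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
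\maketitle

\begin{abstract}
Nguyen (2021) solved the training dynamics of very wide two-layer weight-tied autoencoders on Gaussian data, and conjectured that the solution depends on the data only through their covariance.

We prove this universality under the condition that quadratic forms of the data obey a law of large numbers, and we show that the condition cannot be weakened. No independence structure is assumed, and a fixed training set of size $n\gg d$ is allowed, $d$ being the dimension. The theorem covers every width $N\gtrsim d$, including the proportional regime where the mean field limit is wrong, and every depth when the activation is odd. It identifies the trained weight matrices themselves: they follow gradient descent on an explicit function of the covariance.

In this generality we keep the spectral norms of the weights below an arbitrary constant. For Nguyen's model with an activation such as $\tanh$, and any centered data satisfying a Poincar\'e inequality, we prove the conjecture for unconstrained stochastic gradient descent, with convergence in operator norm.
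\end{abstract}

\section{Introduction}

An autoencoder is trained to reproduce its input and is valued for the representation that it builds on the way. Which statistics of the data determine that representation? For a linear network only the second moments can matter. For a nonlinear network there is no such restriction.

Nguyen \cite{Ngu21} studied this question for a two-layer weight-tied network with $N$ neurons, trained by stochastic gradient descent (SGD) on Gaussian data in $\mathbb R^d$. For $N\gg d^4$ he derived a mean field limit, in which the network selects and shrinks principal subspaces. His formulas also fit experiments on MNIST. He conjectured that they hold for a wide class of centered distributions with a given covariance, and that $N\gg d$ suffices. He left networks with more than two layers open.

We treat these questions together. We compare SGD with gradient descent on a \emph{surrogate risk}, obtained by replacing each activation with a linear map plus independent noise, where the gain and the noise level are functions of the weights. The surrogate sees only the covariance. Started from the same point, the two algorithms produce asymptotically the same weights, over a time in which the weights can change by as much as their own size. Apart from moment bounds, the only requirement on the data is that $z^\top Az/d$ concentrates for bounded matrices $A$. The ReLU needs a tail condition in addition.

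The results have limits. They are asymptotic and concern a bounded time horizon, as in \cite{Ngu21}. Beyond two layers, the weights are untied and the activation is odd. Except in Theorem \ref{thm:plain}, singular values are clipped at an arbitrary fixed level, so unconstrained SGD is described only until it reaches that level. In particular we do not remove the clipping for the ReLU.

\subsection{Relation with the literature}

\paragraph{Autoencoders in high dimension.}
Refinetti and Goldt \cite{RG22} derived the dynamics at bounded width by methods of statistical physics, and observed universality numerically. Shevchenko et al.\ \cite{SKHM23} treated proportional width for Gaussian data, proved convergence of gradient methods in the isotropic case, and also reported universality in experiments. K\"ogler et al.\ \cite{KSHM24} showed that a one-bit autoencoder trained by gradient descent ignores the sparsity of a sparse Gaussian source. Higher-order statistics can matter in spiked models \cite{CM26}. A mean field theory for a bottleneck of fixed size is given in \cite{DBEM26}. We know of no earlier proof of the conjecture of \cite{Ngu21}.

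\paragraph{Gaussian equivalence and extensive width.}
Replacing an activation by a linear map plus noise is a known principle for \emph{random} weights \cite{PW17,MM22,HL23}, including in deep networks \cite{SCDL23}. Our surrogate is this replacement, differentiated with respect to the weights. For trained weights, the closest results concern one or two gradient steps in two-layer networks with scalar output \cite{BES22,MH26}. The descriptions of whole trajectories at proportional width in \cite{MBB26,ZBG26} are partly heuristic. Chizat \cite{Chi25} bounds the distance of residual networks to their mean field limit after a fixed number of steps, with an error that vanishes once the effective width is much larger than the dimension.

\paragraph{Borrowed ideas.}
Our condition on the data comes from the theory of the Marchenko--Pastur law \cite{BZ08,Yas16}. The proofs use the two-sample argument of Diaconis and Freedman \cite{DF84}, an iterated Poincar\'e inequality in the spirit of \cite{Cha09}, the conditioning technique of \cite{Bol14}, and a truncated Gronwall argument of Yudovich type \cite{Yud63}. The use of positivity in Step 2 of Section \ref{sec:relu} follows \cite{Ngu21}.

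\subsection{Organization}

Section \ref{sec:over} defines the models and explains the results. Section \ref{sec:deep} proves the theorem for deep networks. Section \ref{sec:ae} turns to the weight-tied autoencoder. Standard facts on random rotations are collected in the appendix.

\subsection{Notations}

All limits are as $d\to\infty$. Constants $C,c>0$ do not depend on $d$, the widths or the learning rate. For random quantities, $o(\cdot)$ is meant in probability, and ``w.h.p.'' means with probability $1-o(1)$. We write $|\cdot|$ for the Euclidean norm and $\op\cdot$, $\fr\cdot$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The $i$-th row of a matrix $W$ is $W_{i\cdot}$, and $G\sim\mathsf N(0,1)$.

A \emph{field} is a vector-valued function $F$ of the data point $z\sim\cP$, and $F'$ is its value at an independent copy $z'$. Put $\|F\|_2^2=\Ez|F|^2$ and $\op F=\sup_{|v|=1}\|\ip{v,F}\|_2$. We use the following bounds without comment:
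\begin{gather*}
\fr{\Ez FH^\top}\le\|F\|_2\op H,\qquad \|\Ez FH^\top\|_*\le\|F\|_2\|H\|_2,\\
\|AF\|_2\le\fr A\op F,\qquad \Ez\ip{F,H'}^2\le\|F\|_2^2\op H^2 .
\end{gather*}
A field is \emph{negligible} if $\|F\|_2=o(\sqrt d)$.

\section{Main contributions: An overview}\label{sec:over}

\subsection{Deep networks and their surrogate}

The data are pairs $z=(x,y)\in\mathbb R^d\times\mathbb R^d$ with coordinates of order one. Autoencoding is the case $y=x$, and in denoising $x$ is a corrupted copy of $y$. Fix a depth $L\ge2$ and widths $N_0=d,N_1,\dots,N_{L-1},N_L=d$, and let $\mu_\ell=N_\ell/d$. For a scalar function $\chi$ write $\chi_\mu(g)=\mu^{-1/2}\chi(\sqrt\mu\,g)$, entrywise. The network with weights $W=(W_\ell)_{\ell\le L}$, $W_\ell\in\mathbb R^{N_\ell\times N_{\ell-1}}$, and its risk are
\[
f^0=x,\qquad g^\ell=W_\ell f^{\ell-1},\qquad f^\ell=\sigma_{\mu_\ell}(g^\ell),\qquad \cR(W)=\tfrac12\Ez|g^L-y|^2 .
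\]
Let $\cB_R=\{W:\max_\ell\op{W_\ell}\le R\}$. Let $\Clip_R$ be the Euclidean projection on $\cB_R$, which lowers to $R$ any larger singular value. With i.i.d.\ samples $z^k\sim\cP$ and a fixed $\lambda\ge0$, SGD is
\begin{equation}\label{eq:sgd}
W^{k+1}=\Clip_R\Big(W^k-\epsilon\,\nabla_W\tfrac12|g^L(x^k;W^k)-y^k|^2-2\epsilon\lambda W^k\Big).
\end{equation}

To define the surrogate, let
\[
a(q)=\E\,\sigma'(\sqrt q\,G),\qquad \nu(q)=\Var\sigma(\sqrt q\,G)-q\,a(q)^2 .
\]
Given a second moment matrix $K$ with blocks $K_{xx},K_{xy},K_{yy}$, set $K_0=K_{xx}$, $X_0=K_{xy}$, and
\begin{gather*}
Q_\ell=W_\ell K_{\ell-1}W_\ell^\top,\qquad q_\ell=\tr Q_\ell/d,\\
K_\ell=a(q_\ell)^2Q_\ell+\mu_\ell^{-1}\nu(q_\ell)I,\qquad X_\ell=a(q_\ell)W_\ell X_{\ell-1}.
\end{gather*}
The surrogate risk is $\cR_*(W)=\frac12\tr Q_L-\tr(W_LX_{L-1})+\frac12\tr K_{yy}$, and its dynamics are
\begin{equation}\label{eq:gd}
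\bar W^{k+1}=\Clip_R\big(\bar W^k-\epsilon\nabla\cR_*(\bar W^k)-2\epsilon\lambda\bar W^k\big),\qquad \bar W^0=W^0 .
\end{equation}

\begin{res}[Deep networks -- Informal]
Let $\sigma$ be smooth and odd, let quadratic forms of $z$ concentrate, and let $N_\ell\gtrsim d$ and $\epsilon\ll1/d$. From a Gaussian or orthogonal initialization, and for $k\epsilon\le T$,
\[
\fr{W^k-\bar W^k}^2=o(d),\qquad \cR(W^k)=\cR_*(\bar W^k)+o(d).
\]
\end{res}

The precise statement is Theorem \ref{thm:deep}. Both the risk and the squared norm of its gradient are in general of order $d$, so these errors are of lower order. Two admissible distributions with the same $K$ thus lead to the same weights, neuron by neuron in mean square.

\subsection{Weight-tied autoencoders}

The weight-tied model has $L=2$, $y=x$ and one parameter $W=W_1=W_2^\top\in\mathbb R^{N\times d}$, with respect to which the gradients in \eqref{eq:sgd} and \eqref{eq:gd} are taken. With neurons $\theta_i=\sqrt\mu\,W_{i\cdot}$, input $x/\sqrt d$ and $R=\infty$, this is exactly the model and the algorithm of \cite{Ngu21}. The reconstruction error of that paper is $\cR/d$, and $\fr{W-\bar W}^2/d$ is the mean squared distance between neurons.

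Let $S=W^\top W$, and evaluate $a,\nu,a',\nu'$ at $q=\tr(SK_0)/d$. Then
\begin{equation}\label{eq:tiedrisk}
\cR_*(W)=\tfrac12\fr{(aS-I)K_0^{1/2}}^2+\frac{\nu}{2\mu}\tr S .
\end{equation}
Without clipping, \eqref{eq:gd} is the Euler scheme for
\begin{equation}\label{eq:ode}
\dot W=-W\mathcal H(S),\qquad \mathcal H(S)=a^2(SK_0+K_0S)+(\beta-2a)K_0+\Big(\frac\nu\mu+2\lambda\Big)I,
\end{equation}
where $\beta=2a'\tr((aS-I)SK_0)/d+\nu'\tr S/N$.

\begin{res}[Weight-tied autoencoders -- Informal]
The comparison with the surrogate extends to the ReLU and to smooth activations that are not odd. For $\tanh$ and centered data with a Poincar\'e inequality, it holds without clipping and in operator norm. Concentration of quadratic forms is necessary.
\end{res}

These are Theorems \ref{thm:relu}, \ref{thm:plain} and \ref{thm:nec}.

\paragraph{The mean field formulas are universal.}
For the ReLU, $a=\frac12$ and $\nu=(\frac14-\frac1{2\pi})q$. If $N/d\to\infty$, a Gaussian initialization has $S\approx r_0^2I$. On an eigenvector of $K_0$ with eigenvalue $\Sigma_i^2$, Eq.\ \eqref{eq:ode} then reads $\dot r_i=-r_i(\frac12\Sigma_i^2r_i^2-\Sigma_i^2+2\lambda)$. This is the equation found in \cite{Ngu21} for Gaussian data.

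\paragraph{Finite width regularizes.}
When $N/d$ stays bounded, the last term of \eqref{eq:tiedrisk} survives. The nonlinearity then penalizes the weights even if $\lambda=0$, and it couples the principal subspaces.

\subsection{Technical challenge}

At proportional width the neurons do not become independent, so propagation of chaos is unavailable. We use a symmetry in its place. The surrogate, unlike the network, is invariant under rotations of the hidden layers. Hence $\bar W^k$ is a uniformly rotated point at every $k$, however far it has moved. It is enough to show that the two gradients agree at such a point, and that the true gradient is stable between this point and an arbitrary one.

Agreement is delicate because it is needed at the scale of central limit fluctuations, whereas our hypothesis has no rate. The Poincar\'e inequality on the rotation group supplies the whole scale factor, and what remains only has to tend to zero. The backward pass reuses the rotations of the forward pass. We decouple the two by cutting each layer into blocks.

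\section{Universality for deep multi-output networks}\label{sec:deep}

\subsection{Theorem statement}

Call $\sigma$ \emph{smooth} if it has bounded derivatives of every order $\ge1$. For $O=(O_1,\dots,O_{L-1})$ with $O_\ell\in SO(N_\ell)$, put $O\cdot W=(O_\ell W_\ell O_{\ell-1}^\top)_{\ell\le L}$, where $O_0=O_L=I$. Fix $R,T<\infty$ and assume:
\begin{enumerate}[label=\textbf{[A.\arabic*]},ref={[A.\arabic*]}]
\item\label{A1} $\op{\Ez zz^\top}\le C$ and $\Ez|z|^4\le Cd^2$.
\item\label{A2} $K\succeq0$, $\op K\le C$, and $\sup_{\op A\le1}\Ez|z^\top Az-\tr(AK)|=o(d)$.
\item\label{A3} $N_\ell\ge cd$ for all $\ell$, and $\epsilon d\to0$.
\item\label{A4} $W^0\in\cB_R$ is independent of the samples, and $O\cdot W^0$ has the law of $W^0$ for every $O$.
\end{enumerate}
Assumption \ref{A4} covers clipped Gaussian matrices and Haar matrices. A variance computation gives \ref{A1} and \ref{A2} for bounded linear images of centered independent coordinates with bounded fourth moments. It also gives them for centered laws with a dimension-free Poincar\'e inequality, such as centered Lipschitz images of a Gaussian. They are inherited by finite mixtures of laws with the same $K$.

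\begin{thm}\label{thm:deep}
Let $\sigma$ be smooth and odd, and assume \ref{A1}--\ref{A4}. For the untied network of any depth, and for the weight-tied model:
\begin{enumerate}[label=\textbf{[B.\arabic*]},ref={[B.\arabic*]}]
\item\label{B1} $\max_{k\le T/\epsilon}\fr{W^k-\bar W^k}^2/d\to0$ in probability.
\item\label{B2} $\max_{k\le T/\epsilon}\E|\cR(W^k)-\cR_*(\bar W^k)|/d\to0$. This remains true if both risks are evaluated for another test law that satisfies \ref{A1} and \ref{A2} with its own matrix.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:sample}
Suppose in addition that $\cP$ is $C$-sub-Gaussian. Draw $n$ samples, where $n/d\to\infty$, and run \eqref{eq:sgd} on their empirical law. Then \ref{B1} holds, and \ref{B2} holds for both the training risk and the population risk, with the same surrogate.
\end{cor}

\begin{proof}
The empirical law satisfies \ref{A1} w.h.p.\ \cite[Chapter 4]{Ver18}. By symmetrization and contraction, with random signs $\varepsilon_j$, its supremum in \ref{A2} has expectation at most
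\[
o(d)+\frac4n\,\E\Big\|\sum_{j\le n}\varepsilon_j(z_jz_j^\top-K)\Big\|_*\le o(d)+\frac Cn\sqrt d\sqrt{nd^2}=o(d).
\]
Apply the theorem conditionally on the sample.
\end{proof}

Here and below, a statement about deterministic sequences may be applied conditionally when its hypotheses hold in probability. Indeed, every subsequence has a further subsequence along which they hold almost surely.

\subsection{Proof of Theorem \ref{thm:deep}}\label{sec:mainproof}

\subsubsection*{Step 0: Preliminaries}

Let $D^\ell=\diag\sigma'(\sqrt{\mu_\ell}g^\ell)$. Backpropagation reads
\[
b^L=g^L-y,\qquad p^\ell=W_{\ell+1}^\top b^{\ell+1},\qquad b^\ell=D^\ell p^\ell,\qquad \nabla_{W_\ell}\cR=\Ez\, b^\ell(f^{\ell-1})^\top .
\]
Every field in Section \ref{sec:deep} satisfies
\begin{equation}\label{eq:temp}
|F|\le C(\sqrt d+|z|).
\end{equation}
By \ref{A1}, its restriction to a set of probability $o(1)$ is negligible. By \ref{A2}, $|z|^2\le Cd$ outside such a set.

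The chain rule gives the gradient of the surrogate. Start from $\hat A_L=I$ and $\hat B_L=-I$. For $\ell<L$, evaluate $a,a',\nu'$ at $q_\ell$ and set
\begin{gather*}
A_\ell=W_{\ell+1}^\top\hat A_{\ell+1}W_{\ell+1},\qquad B_\ell=W_{\ell+1}^\top\hat B_{\ell+1},\qquad
\hat A_\ell=a^2A_\ell+\beta_\ell I,\qquad \hat B_\ell=aB_\ell,\\
\beta_\ell=2a'\kappa_\ell+\nu'\tau_\ell,\qquad \kappa_\ell=\frac{a\tr(A_\ell Q_\ell)+\ip{B_\ell,W_\ell X_{\ell-1}}}d,\qquad \tau_\ell=\frac{\tr A_\ell}{N_\ell}.
\end{gather*}
By downward induction, the derivative of $\cR_*$ in $(K_\ell,X_\ell)$ is $(\frac12A_\ell,B_\ell)$, and its derivative in $(Q_\ell,W_\ell X_{\ell-1})$ is $(\frac12\hat A_\ell,\hat B_\ell)$. Hence
\begin{equation}\label{eq:surgrad}
\nabla_{W_\ell}\cR_*=\hat A_\ell W_\ell K_{\ell-1}+\hat B_\ell X_{\ell-1}^\top .
\end{equation}
On $\cB_R$ all these matrices have bounded operator norm, and $\|\nabla_{W_\ell}\cR_*\|_*\le Cd$.

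For $M\ge1$, let $T_M$ truncate each coordinate in layer $\ell$ to $[-M/\sqrt{\mu_\ell},M/\sqrt{\mu_\ell}]$. Constants will not depend on $M$. Define a truncated backward pass by $b_M^L=b^L$, $p_M^\ell=W_{\ell+1}^\top b_M^{\ell+1}$ and $b_M^\ell=D^\ell T_Mp_M^\ell$.

Take any deterministic sequence $W\in\cB_R$ and independent Haar matrices $O_\ell$. Let $\bar W=O\cdot W$, and mark its fields with bars. Section \ref{sec:aux} proves that for each fixed $M$,
\begin{align}
&\text{[Lemma \ref{lem:cons}]}&&\cR(\bar W)-\cR_*(\bar W)=o(d),\qquad \fr{\nabla\cR(\bar W)-\nabla\cR_*(\bar W)}=o(\sqrt d),\label{eq:cons}\\
&\text{[Lemma \ref{lem:tail}]}&&\mathsf t_M^2:=\textstyle\sum_{\ell<L}\|\bar p^\ell-T_M\bar p^\ell\|_2^2\le(Ce^{-cM^2}+o(1))\,d,\label{eq:tail}\\
&\text{[Lemma \ref{lem:tail}]}&&\op{\bar f^\ell}\le C\quad\text{and}\quad\op{\bar b_M^\ell}\le CM\quad\text{for all $\ell$, w.h.p.}\label{eq:ops}
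\end{align}

\subsubsection*{Step 1: Stability}

Let $V\in\cB_R$ be arbitrary, with unbarred fields, and let $\delta=V-\bar W$. Suppose that $\op{\bar f^j}\le C$ for all $j$, and that $\op{\bar b^j_M}\le CM$ for $j>\ell$. Since $g^j-\bar g^j=V_j(f^{j-1}-\bar f^{j-1})+\delta_j\bar f^{j-1}$,
\begin{equation}\label{eq:fwd}
\|g^j-\bar g^j\|_2\le C\fr\delta,\qquad\|f^j-\bar f^j\|_2\le C\fr\delta\qquad\text{in every layer.}
\end{equation}
We claim that also
\begin{equation}\label{eq:bwd}
\|b_M^\ell-\bar b_M^\ell\|_2\le CM\fr\delta,\qquad \|b^\ell-\bar b_M^\ell\|_2\le CM\fr\delta+C\mathsf t_M .
\end{equation}
For $\ell=L$ this is \eqref{eq:fwd}. For $\ell<L$ write
\[
b^\ell-\bar b_M^\ell=D^\ell\big[V_{\ell+1}^\top(b^{\ell+1}-\bar b_M^{\ell+1})+\delta_{\ell+1}^\top\bar b_M^{\ell+1}\big]+D^\ell(\bar p_M^\ell-T_M\bar p_M^\ell)+(D^\ell-\bar D^\ell)T_M\bar p_M^\ell .
\]
The first term is controlled by induction. The last has length at most $CM|g^\ell-\bar g^\ell|$. As ${\rm id}-T_M$ is $1$-Lipschitz, the middle term has norm at most $C\mathsf t_M+C\|\bar b^{\ell+1}-\bar b_M^{\ell+1}\|_2\le C\mathsf t_M$, by induction with $V=\bar W$. The first bound in \eqref{eq:bwd} is proved in the same way, with no middle term.

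Now work on the event \eqref{eq:ops}. We have
\[
\ip{\delta,\nabla\cR(V)-\nabla\cR(\bar W)}=\sum_\ell\Ez\ip{b^\ell-\bar b^\ell,\delta_\ell f^{\ell-1}}+\Ez\ip{\delta_\ell^\top\bar b^\ell,f^{\ell-1}-\bar f^{\ell-1}} .
\]
Since $\op{\delta_\ell}\le2R$, comparison with $\bar f^{\ell-1}$ and $\bar b_M^\ell$ gives $\|\delta_\ell f^{\ell-1}\|_2\le C\fr\delta$ and $\|\delta_\ell^\top\bar b^\ell\|_2\le CM\fr\delta+C\mathsf t_M$. The sum is therefore at most $CM\fr\delta^2+C\mathsf t_M^2$ in absolute value.

For a large constant $C_1$, let $\mathcal E_M(\bar W)\ge0$ be the least number such that
\begin{equation}\label{eq:onesided}
\ip{\delta,\nabla\cR(V)-\nabla\cR_*(\bar W)}\ge-C_1M^2\fr\delta^2-d\,\mathcal E_M(\bar W)\qquad\text{for all }V\in\cB_R .
\end{equation}
By \eqref{eq:cons} and \eqref{eq:tail}, $\mathcal E_M(\bar W)\le Ce^{-cM^2}+o(1)$. Also $\mathcal E_M\le C$ always, because both gradients have nuclear norm at most $Cd$. The sequence $W$ was arbitrary, so
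\begin{equation}\label{eq:EM}
\limsup_d\sup_{W\in\cB_R}\E_O\,\mathcal E_M(O\cdot W)\le Ce^{-cM^2}.
\end{equation}
The tied weights form a subspace that the rotations preserve. Restricting \eqref{eq:onesided} to it gives the same statement for the weight-tied model.

\subsubsection*{Step 2: Claim \ref{B1}}

The recursion \eqref{eq:gd} commutes with rotations. By \ref{A4}, each $\bar W^k$ has an invariant law, so \eqref{eq:EM} bounds $\E\,\mathcal E_M(\bar W^k)$ uniformly in $k$.

Let $u_k=\fr{W^k-\bar W^k}^2/d$. The map $\Clip_R$ is $1$-Lipschitz, and a sample gradient has nuclear norm at most $C(d+|z|^2)$. Expanding the square and using \eqref{eq:onesided},
\[
u_{k+1}\le(1+CM^2\epsilon)u_k+2\epsilon\,\mathcal E_M(\bar W^k)+\epsilon\,\iota_k+C\epsilon^2d\,(1+|z^k|^2/d)^2,
\]
where the $\iota_k$ are martingale differences with $|\iota_k|\le C(1+|z^k|^2/d)$. By Doob's inequality, \ref{A1} and $\epsilon d\to0$, the partial sums of the last two terms are $o(1)$ uniformly in $k\le T/\epsilon$. On a stretch of $T_0/\epsilon$ steps starting at $k_0$, Gronwall's lemma gives
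\[
\max_k u_k\le e^{CM^2T_0}\Big(u_{k_0}+2\epsilon\sum_{k\le T/\epsilon}\mathcal E_M(\bar W^k)+o(1)\Big).
\]
Choose $T_0$ so that $CT_0\le c/2$, with $c$ from \eqref{eq:EM}. If $u_{k_0}=o(1)$, letting $d\to\infty$ and then $M\to\infty$ shows that $\max_ku_k=o(1)$ on the stretch. Finitely many stretches cover the horizon.

\subsubsection*{Step 3: Claim \ref{B2}}

Apply \eqref{eq:cons}, \eqref{eq:ops} and \eqref{eq:fwd} to the test law. Along any sequence of indices $k\le T/\epsilon$, they give $|\cR(W^k)-\cR_*(\bar W^k)|/d\le C\sqrt{u_k}+o(1)$. The left side is bounded, so it tends to zero in mean.\qed

\subsection{Proofs of auxiliary lemmas}\label{sec:aux}

Call a field $F$ \emph{diffuse} if $\op F\le C$ and the following holds with $A=I$: for each $\eta>0$ there is a set $\mathcal Z$ of probability $1-o(1)$ such that
\begin{equation}\label{eq:diff}
\cP^{\otimes2}\big(z,z'\in\mathcal Z,\ |\ip{F,AF'}|>\eta d\big)=o(1/d).
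\end{equation}
The first lemma says that the nonlinear part of a rotated layer is uncorrelated with diffuse fields. Let $U$ be Haar on $SO(n)$, where $\mu\ge c$ and $cd\le n/\mu\le d$. Let $h=(h^1,h^2)$ be deterministic fields in $\mathbb R^n$ with $\op{h^j}\le C$. Let $\chi:\mathbb R^2\to\mathbb R$, which may depend on $d$, satisfy $|\chi|+|\nabla\chi|+|\nabla^2\chi|\le C(1+|\cdot|)$. Put
\begin{equation}\label{eq:setup}
\omega_i=\sqrt\mu\,\big((Uh^1)_i,(Uh^2)_i\big),\qquad \Gamma(z)=\frac\mu n\big(\ip{h^j,h^l}\big)_{j,l},\qquad \chi_\mu(Uh)=\mu^{-1/2}(\chi(\omega_i))_{i\le n}.
\end{equation}
For a function of one variable we take $h^2=0$.

\begin{lem}[Decorrelation]\label{lem:noise}
Suppose that $\E_{\omega\sim\mathsf N(0,\Gamma(z))}\nabla\chi(\omega)\to0$ in $\cP$-probability. Let $w=\chi_\mu(Uh)-\E_U\chi_\mu(Uh)$. Then:
\begin{enumerate}[label=(\alph*)]
\item $\sup_{|e|\le1}\E_U\ip{e,U^\top w}^2=o(d)$, uniformly over $z$ in a set of probability $1-o(1)$.
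\item $\fr{\Ez[YU^\top wF^\top]}=o(\sqrt d)$ for every deterministic diffuse field $F$ and every deterministic matrix-valued function $Y(z)$ with $\op{Y(z)}\le C$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:temp} we may set $Y=0$ on any set of probability $o(1)$. We therefore consider only points with $|z|^2\le Cd$, on which the hypothesis holds uniformly. With $\Lambda_j=\diag(\partial_j\chi(\omega_i))_i$,
\begin{equation}\label{eq:gradU}
\nabla_U\ip{Ue,w}=we^\top+\sum_j\Lambda_jUe\,(h^j)^\top .
\end{equation}
So $\Var_U\ip{e,U^\top w}\le Cd/n\le C$, by Lemma \ref{lem:haar}. Since $\E U=0$, the mean equals $\sqrt{n/\mu}\;\E[\sqrt n(Ue)_1\chi(\omega_1)]$. This is $o(\sqrt d)$ by Lemma \ref{lem:proj} and Gaussian integration by parts, which proves (a).

Let $Z=\Ez[YU^\top wF^\top]$. The bound on the mean gives $\fr{\E_UZ}=o(\sqrt d)$. Apply the Poincar\'e inequality to each entry $Z_{rs}$ and use \eqref{eq:gradU}:
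\[
\E_U\fr{Z-\E_UZ}^2\le\frac Cn(\mathsf T_0+\mathsf T_1+\mathsf T_2),
\]
where
\[
\mathsf T_0=\sum_{r,s,t,i}\E_U\big(\Ez[F_sY_{rt}w_i]\big)^2,\qquad
\mathsf T_j=\Ez\Big[\ip{F,F'}\ip{h^j,h^{j\prime}}\tr\big(Y\,\E_U[U^\top\Lambda_j\Lambda_j'U]\,Y'^\top\big)\Big].
\]
Let $\gamma_j(z,z')=\E_U[\partial_j\chi(\omega_1)\partial_j\chi(\omega_1')]$. The matrix $\E_U[U^\top\Lambda_j\Lambda'_jU]$ has bounded operator norm and trace $n\gamma_j$. It commutes with the rotations that fix $h^1,h^2,h^{1\prime},h^{2\prime}$, so it is scalar on the orthogonal complement of these vectors. Its nuclear norm is thus at most $n|\gamma_j|+C$.

Each variable squared in $\mathsf T_0$ is centered. A second use of the Poincar\'e inequality gives
\[
\mathsf T_0\le C\sum_j\Ez\big[\ip{F,F'}\ip{Y,Y'}\ip{h^j,h^{j\prime}}\gamma_j\big],
\]
and $|\ip{Y,Y'}|\le Cn$. Altogether,
\begin{equation}\label{eq:var}
\E_U\fr{Z-\E_UZ}^2\le C\sum_j\Ez\Big[|\ip{F,F'}|\,|\ip{h^j,h^{j\prime}}|\,\big(|\gamma_j|+1/n\big)\Big].
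\end{equation}
The two inner products have second moments at most $Cd$, so the right side is $O(d)$ even before the hypothesis on $\chi$ is used.

Let $\mathcal D$ be the set of pairs with $\max_{j,l}|\ip{h^j,h^{l\prime}}|>\eta d$. It has probability at most $C/(\eta^2d)$. Outside $\mathcal D$, Lemma \ref{lem:proj} and the hypothesis give $|\gamma_j|\le\vartheta(\eta)+o(1)$, where $\vartheta(\eta)\to0$ as $\eta\to0$. On $\mathcal D$ we use $|\gamma_j|\le C$. For any $\eta'>0$, after restriction to the set $\mathcal Z$ of \eqref{eq:diff},
\[
\Ez\big[\ip{F,F'}^2\mathbf 1_{\mathcal D}\big]\le(\eta'd)^2\,\frac{C}{\eta^2d}+o(d).
\]
By Cauchy--Schwarz, \eqref{eq:var} is at most $Cd\,(\vartheta(\eta)+\eta'/\eta+o(1))$. Let $\eta'\to0$ and then $\eta\to0$.
\end{proof}

For the rest of this section we move the rotations from the weights to the activations. Unbarred fields are now $g^\ell=O_\ell^\top\bar g^\ell$, and likewise for $f^\ell,p^\ell,b^\ell$. They belong to the network with the deterministic weights $W$, the activations $g\mapsto O_\ell^\top\sigma_{\mu_\ell}(O_\ell g)$, and the Jacobians $\mathsf D^\ell=O_\ell^\top\bar D^\ell O_\ell$. Note that $g^\ell$ depends only on $O_1,\dots,O_{\ell-1}$. When a single layer is discussed, we drop its index and write
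\begin{equation}\label{eq:xi}
\psi(s)=\sigma(s)-\E\sigma(\sqrt qG)-as,\qquad w=\psi_\mu(Og),\qquad \xi=O^\top w .
\end{equation}
Since $\sigma$ is odd, $f=ag+\xi$. Also $\E\psi'(\sqrt qG)=0$ and $\E\psi(\sqrt qG)^2=\nu$. The functions $\chi$ used in this section are odd, so the centering in Lemma \ref{lem:noise} vanishes.

For a set $J$ of neurons, let $O_J$ be the corresponding rows of $O$. Replacing $O_J$ by $UO_J$, with $U$ an independent Haar matrix, preserves the law of $O$. To apply Lemma \ref{lem:noise} \emph{on the block $J$} means to make this replacement and to condition on everything except $U$.

\begin{lem}[Forward pass]\label{lem:fwd}
For $0\le\ell<L$ let $F=(f^\ell,y)$, and let $\mathsf K$ be the matrix with blocks $K_\ell,X_\ell,K_{yy}$. For each deterministic sequence $A$ with $\op A\le C$:
\begin{enumerate}[label=(\roman*)]
\item $\op F\le C$ w.h.p.;
\item $\Ez|\ip{F,AF}-\tr(A\mathsf K)|=o(d)$;
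\item Eq.\ \eqref{eq:diff} holds;
\item $\fr{\Ez FF^\top-\mathsf K}=o(\sqrt d)$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{The input layer.} Claims (i) and (ii) are assumed. By \ref{A2}, $\|\Ez zz^\top-K\|_*=o(d)$, which together with the operator norm bounds gives (iv).

For (iii), let $\op A\le1$ and take $\mathcal Z=\{|z|^2\le C_2d\}$ of probability $1-o(1)$. For $z\in\mathcal Z$ let $\pi(z)=\cP(z'\in\mathcal Z,\ |\ip{z,Az'}|>\eta d)$. Chebyshev's inequality gives $\pi\le C/(\eta^2d)$. Draw $k=\lceil\gamma d\rceil$ further samples, and let $\Pi$ project on the span of $Az_1,\dots,Az_k$. For small $\gamma>0$ we have $\tr(\Pi K)\le\eta^2d/(2C_2)$. If some $z_j$ lies in the event that defines $\pi(z)$, then $z^\top\Pi z\ge\eta^2d/C_2$. Hence \ref{A2}, applied to $\Pi$, gives $\Ez[(1-(1-\pi)^k)\mathbf 1_{\mathcal Z}]\to0$. As $k\pi$ is bounded, $k\,\Ez[\pi\mathbf 1_{\mathcal Z}]\to0$, which is (iii).

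\emph{Induction.} The four properties pass to bounded deterministic linear images, so they hold for $(g,y)$. Condition on the lower layers. The field $w$ is $C$-Lipschitz in $O$, and $\E_O\|\ip{v,w}\|_2^2\le Cd/N$ for unit $v$ by the Poincar\'e inequality. Lemma \ref{lem:haar}(b) gives $\op w\le C$ w.h.p., hence (i).

Discard a set of data of probability $o(1)$, so that $|z|^2\le Cd$, $|g|^2/d=q+o(1)$, and Lemma \ref{lem:noise}(a) holds for $\xi$. Fix $z,z'$, possibly equal. The matrix $\E_O\xi'\xi^\top$ has operator norm $o(d)$ and is scalar on the orthogonal complement of $g,g'$. So by Lemma \ref{lem:proj}, for bounded $A$,
\[
\E_O\ip{\xi,A\xi'}=\frac{\tr A}N\,\E_O\ip{w,w'}+o(d)=\frac{\tr A}N\,d\;\E[\psi(s)\psi(s')]+o(d),
\]
where $(s,s')$ is centered Gaussian, with covariance the Gram matrix of $(g,g')$ divided by $d$. The last expectation is $\nu+o(1)$ if $z=z'$, and it is small if $\ip{g,g'}/d$ is small. Bilinear forms that pair $\xi$ with $(g',y')$ have mean $o(d)$, again by Lemma \ref{lem:noise}(a). All these forms are $Cd$-Lipschitz in $O$. They deviate from their means by $\eta d$ with probability at most $Ce^{-c\eta^2N}=o(1/d)$. Thus (ii) and (iii) follow from the same properties of $(g,y)$. The argument also shows that $w_J$ is diffuse for every deterministic $J$.

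For (iv), the cross terms between $\xi$ and $(g,y)$ are handled by Lemma \ref{lem:noise}(b). It remains to show that
\begin{equation}\label{eq:self}
\fr{\Ez ww^\top-\mu^{-1}\nu I}=o(\sqrt d).
\end{equation}
By Lemma \ref{lem:proj}, $\mu\,\Ez w_i^2-\nu\to0$ in mean square. So the diagonal contributes $o(N/\mu^2)=o(d)$ to the squared norm. Let $J$ contain $\lfloor N/2\rfloor$ neurons. Lemma \ref{lem:noise}(b) on the block $J$, with $F=w_{J^c}$, gives $\fr{\Ez w_Jw_{J^c}^\top}^2=o(d)$. On the event $\op w\le C$, which is invariant under permutations, this quantity is at most $Cd$. Its mean on that event is therefore $o(d)$. By exchangeability, the same holds for the sum of all squared off-diagonal entries.
\end{proof}

\begin{lem}[Backward pass]\label{lem:bwd}
Let $\zeta^\ell=\mathsf D^\ell(A_\ell f^\ell+B_\ell y)-(\hat A_\ell g^\ell+\hat B_\ell y)$. Let $e(z),Y(z),F(z)$ depend only on $O_1,\dots,O_{\ell-1}$, with $|e|\le C$, $\op{Y(z)}\le C$ and $F$ diffuse. Then $\|\ip{e,\zeta^\ell}\|_2$ and $\fr{\Ez[Y\zeta^\ell F^\top]}$ are $o(\sqrt d)$.
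\end{lem}

\begin{proof}
Drop the index $\ell$. With $p_0=aAg+By$, we have $\zeta=\mathsf D(p_0+A\xi)-ap_0-\beta g$. Let $A^\circ=A-\tau I$, which has trace zero. Split the neurons into a fixed number $m$ of blocks of nearly equal sizes, and let $\Omega$ be block diagonal with blocks $O_JA^\circ O_J^\top$. For each block define
\[
h_J^1=O_Jg,\qquad h_J^2=O_J\Big(p_0+A^\circ\sum_{J'\ne J}O_{J'}^\top w_{J'}\Big).
\]
Then
\begin{equation}\label{eq:block}
O_J(p_0+A\xi)=h_J^2+\tau w_J+(\Omega w)_J .
\end{equation}
Setting $\chi(s,t)=\sigma'(s)(t+\tau\psi(s))-at-\beta s$, we obtain the identity
\begin{equation}\label{eq:zeta}
\zeta=\sum_JO_J^\top\chi_\mu(h_J)+aA^\circ\xi+(\mathsf D-aI)O^\top\Omega w .
\end{equation}
For unit $v$, the form $v^\top O_JA^\circ O_J^\top v$ is centered and $C$-Lipschitz in $O$. A net of size $9^{|J|}$ gives $\op\Omega\le Cm^{-1/2}$ w.h.p., with $C$ independent of $m$. The last term of \eqref{eq:zeta} therefore has norm at most $C\sqrt{d/m}$. The middle term is covered by Lemma \ref{lem:noise}.

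To the $J$-th term of the sum we apply Lemma \ref{lem:noise} on the block $J$. The replacement of $O_J$ by $UO_J$ turns $h_J$ into $Uh_J$, and $\op{h^j_J}\le C$ w.h.p. We check the hypothesis on $\chi$. Concentration in $O$ and Lemma \ref{lem:fwd}(ii) give $\Gamma_{11}=q+o(1)$ and $\frac\mu{|J|}\ip{O_Jg,O_Jp_0}=\kappa+o(1)$. Lemma \ref{lem:noise}(a) on a block $J'\neq J$ gives $\ip{A^\circ O_J^\top O_Jg,O_{J'}^\top w_{J'}}=o(d)$. Hence $\Gamma_{12}=\kappa+o(1)$. Let $s=\sqrt qG$. The heat equation gives
\[
2a'=\E\sigma'''(s),\qquad \nu'=\E(\sigma'\psi)'(s).
\]
So under $\mathsf N(0,\Gamma)$, up to errors $o(1)$,
\[
\E\,\partial_2\chi=\E\sigma'(s)-a=0,\qquad \E\,\partial_1\chi=\kappa\,\E\sigma'''(s)+\tau\,\E(\sigma'\psi)'(s)-\beta=0 .
\]
Lemma \ref{lem:noise} thus applies, with $O_Je$ and $YO_J^\top$ in place of $e$ and $Y$. Let $d\to\infty$ and then $m\to\infty$.
\end{proof}

\begin{lem}[Consistency]\label{lem:cons}
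Eq.\ \eqref{eq:cons} holds.
\end{lem}

\begin{proof}
The claim on the risk follows from Lemma \ref{lem:fwd}(ii) for $\ell=L-1$. Since $W_{\ell+1}^\top(\hat A_{\ell+1}g^{\ell+1}+\hat B_{\ell+1}y)=A_\ell f^\ell+B_\ell y$, downward induction gives
\begin{equation}\label{eq:tele}
b^\ell=\hat A_\ell g^\ell+\hat B_\ell y+\sum_{j=\ell}^{L-1}Y_{\ell j}\zeta^j,\qquad Y_{\ell j}=\mathsf D^\ell W_{\ell+1}^\top\cdots\mathsf D^{j-1}W_j^\top,\qquad Y_{\ell\ell}=I .
\end{equation}
Both $Y_{\ell j}$ and the diffuse field $f^{\ell-1}$ depend only on $O_1,\dots,O_{j-1}$. Multiply \eqref{eq:tele} by $(f^{\ell-1})^\top$ and take $\Ez$. By Lemma \ref{lem:bwd}, the sum contributes $o(\sqrt d)$. By Lemma \ref{lem:fwd}(iv), the other terms give \eqref{eq:surgrad} up to $o(\sqrt d)$.
\end{proof}

\begin{lem}[Tails and operator norms]\label{lem:tail}
Eqs.\ \eqref{eq:tail} and \eqref{eq:ops} hold.
\end{lem}

\begin{proof}
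Write $p^\ell=A_\ell f^\ell+B_\ell y+\pi_\parallel+\pi_\perp$, where $\pi_\parallel$ lies in the span of $g^\ell,f^\ell$ and $\pi_\perp$ is orthogonal to it. This span depends only on $O_1,\dots,O_\ell$. By \eqref{eq:tele} for $b^{\ell+1}$ and Lemma \ref{lem:bwd}, $\pi_\parallel$ is negligible.

Fix $z$ with $|z|^2\le Cd$, and fix all rotations except $O=O_\ell$. The coordinates of $\sqrt\mu\,O(Af+By)$ are $C\sqrt N$-Lipschitz in $O$, and they have bounded second moments by exchangeability. So they are $C$-sub-Gaussian. Next condition on $Og$, and then on $f=O^\top\sigma_\mu(Og)$. These are two linear constraints on $O$, and they determine $\pi_\perp$. The conditional law of $O$ is invariant under right multiplication by the rotations that fix $g$ and $f$. Hence $O\pi_\perp$ is uniform on a sphere of radius at most $C\sqrt d$ in a subspace of codimension at most two, and $\sqrt\mu\,O\pi_\perp$ has $C$-sub-Gaussian coordinates. This proves \eqref{eq:tail}.

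The bounds on $\bar f^\ell$ and $\bar b^L$ follow from Lemma \ref{lem:fwd}(i). Suppose that the bound on $\bar b_M^j$ holds w.h.p.\ for $j>\ell$. On the event where all these bounds hold, the first part of \eqref{eq:bwd} shows that $\bar b_M^\ell$ is $CM$-Lipschitz in $O_\ell$. Multiplying $O_\ell$ on the left by a signed permutation multiplies $\bar b_M^\ell$ by the same matrix. So $\E_{O_\ell}\|\ip{v,\bar b_M^\ell}\|_2^2\le Cd/N_\ell$ for unit $v$. Apply Lemma \ref{lem:haar}(b), conditionally on the other rotations.
\end{proof}

\section{Application to weight-tied autoencoders}\label{sec:ae}

We consider the weight-tied model in two settings.
\begin{enumerate}[label=\textbf{[S.\arabic*]},ref={[S.\arabic*]}]
\item\label{S1} \emph{(General activation.)} Assumptions \ref{A1}--\ref{A4} hold. Either $\sigma$ is smooth, or $\sigma$ is the ReLU and for every $M$,
\begin{equation}\label{eq:subg}
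\limsup_d\sup_{|u|=1}\Ez\big[\ip{u,x}^2\mathbf 1\{|\ip{u,x}|>M\}\big]\le Ce^{-cM^2}.
\end{equation}
For the ReLU, $\sigma'=\mathbf 1_{(0,\infty)}$, and $\nabla\cR$ denotes the mean of the backpropagated gradient.
\item\label{S2} \emph{(Unconstrained SGD.)} Here $R=\infty$. The activation is smooth, odd and nondecreasing, with $\sigma'(0)>0$. The data have mean zero and covariance $K_0$, and $\Var\phi(x)\le C\,\Ez|\nabla\phi|^2$ for all smooth $\phi$. The entries of $W^0$ are i.i.d.\ $\mathsf N(0,r_0^2/N)$, with $r_0$ fixed. Finally $cd\le N\le e^{o(d)}$ and $\epsilon d^2\to0$.
\end{enumerate}
Neither setting asks the data to be symmetric.

\subsection{Main results}

\begin{thm}\label{thm:relu}
In setting \ref{S1}, Claim \ref{B1} holds, and
\[
\frac\epsilon d\sum_{k<T/\epsilon}|\cR(W^k)-\cR_*(\bar W^k)|\to0\quad\text{in probability.}
\]
\end{thm}

The risk is averaged over time because an activation with nonzero mean gives the initial output an offset that the surrogate does not have.

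\begin{thm}\label{thm:plain}
In setting \ref{S2}, for every $T<\infty$,
\[
\max_{k\le T/\epsilon}\op{W^k-\bar W^k}\to0\quad\text{in probability,}
\]
and $\cR(W^k)=\cR_*(\bar W^k)+o(d)$ along every sequence $k\le T/\epsilon$.
\end{thm}

\begin{thm}\label{thm:nec}
Let $\sigma=\tanh$ and $N/d\to\infty$. Suppose that $|x|^2\le Cd$, and that $K_0=\Ez xx^\top$ has bounded operator norm. If \ref{B2} holds, even only at $k=0$, for every initialization allowed by \ref{A4}, then \ref{A2} holds.
\end{thm}

\subsection{General activation: Proof of Theorem \ref{thm:relu}}\label{sec:relu}

\subsubsection*{Step 1: Consistency after centering}

Let $\bar W=OW$ with $W\in\cB_R$ deterministic, and let $\mathbf e=N^{-1/2}(1,\dots,1)^\top$. Then $\E_O\bar f=\varphi(x)\mathbf e$ with $\|\varphi\|_2\le C\sqrt d$. In this subsection define
\[
f^\circ=\bar f-\varphi\mathbf e,\qquad \bar r=\bar W^\top f^\circ-x,\qquad \bar p=\bar W\bar r,\qquad \bar G=\Ez[f^\circ\bar r^\top+\bar D\bar p\,x^\top].
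\]
Replace $w$ in \eqref{eq:xi} by $\psi_\mu(Og)-\E_O\psi_\mu(Og)$, so that $f^\circ=a\bar g+w$. As in Lemmas \ref{lem:fwd} and \ref{lem:tail}, $\op{f^\circ}+\op{\bar r}\le C$ w.h.p., and $\sqrt\mu\,\bar p$ has $C$-sub-Gaussian coordinates when $|x|^2\le Cd$. These two facts use only that $\sigma$ is Lipschitz. We claim that
\begin{equation}\label{eq:cons2}
\tfrac12\|\bar r\|_2^2=\cR_*(\bar W)+o(d),\qquad \|\bar G-\nabla\cR_*(\bar W)\|_*=o(d).
\end{equation}

Let $\sigma$ be smooth, and repeat Lemmas \ref{lem:fwd}--\ref{lem:cons} with $f^\circ$ in place of $\bar f$. The only change is that the centerings $\E_U\chi_\mu(Uh)$ no longer vanish. For $\chi=\psi$, on the whole layer or on a block, they are negligible, because $\E\psi(\sqrt qG)=0$. For the function $\chi$ in \eqref{eq:zeta}, the centering is a scalar function of $x$ times the indicator vector of the block. Since $Y=I$ when $L=2$, each block adds to $\bar G$ a matrix of rank one and norm $O(\sqrt d)$. This proves \eqref{eq:cons2}.

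For the ReLU, pass to a subsequence on which $q$ converges. If $q\to0$, then $f^\circ$ and $\bar p$ are negligible, since their lengths are at most $C|\bar g|$. Also $\fr{\nabla\cR_*}\le C\sqrt{qd}$ by \eqref{eq:ode}, and \eqref{eq:cons2} follows. If the limit is positive, mollify $\sigma$ at scale $\eta$. This changes $f^\circ$, $\bar r$ and $\bar p$ by at most $C\eta\sqrt d$. It changes $\bar D$ only where $\sqrt\mu|\bar g_i|\le\eta$, which has probability at most $C\eta/\sqrt q+o(1)$. The numbers $a,a',\nu,\nu'$ converge as $\eta\to0$. With the sub-Gaussian bound on $\bar p$, we obtain \eqref{eq:cons2} from the smooth case by letting $d\to\infty$ and then $\eta\to0$.

\subsubsection*{Step 2: Stability}

Let $\tilde W^k$ solve \eqref{eq:gd} from $(I-\mathbf e\mathbf e^\top)W^0$. Both the gradient step and the clipping act by right multiplication, so $\mathbf e^\top\tilde W^k=0$. Since $\nabla\cR_*$ is $C$-Lipschitz on $\cB_R$ in Frobenius norm, $\fr{\tilde W^k-\bar W^k}\le C$.

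Consider therefore any $\tilde W\in\cB_R$ with $\mathbf e^\top\tilde W=0$ and $\fr{\tilde W-\bar W}\le C$. Let $V\in\cB_R$ have fields $g,f,D$ and residual $r=V^\top f-x$. Put $\delta=V-\tilde W$ and $\varrho=1+\fr\delta$. Then $\|f-\bar f\|_2\le C\varrho$, and
\begin{gather*}
\ip{\delta,\nabla\cR(V)}=\Ez\ip{\delta^\top f+V^\top D\delta x,\ r},\\
r-\bar r=\delta^\top f+\tilde W^\top(f-\bar f)+(\tilde W-\bar W)^\top f^\circ .
\end{gather*}
So the field $\delta^\top f+V^\top D\delta x$ is within $C\varrho$ of $r-\bar r$. Its inner product with $r-\bar r$ is at least $\frac12\|r-\bar r\|_2^2-C\varrho^2$. For its inner product with $\bar r$, we have
\begin{align*}
\Ez\ip{\delta^\top f,\bar r}&=\ip{\delta,\Ez f^\circ\bar r^\top}+\ip{\delta^\top\mathbf e,\Ez\varphi\bar r}+O(\varrho^2),\\
\Ez\ip{D\delta x,V\bar r}&=\ip{\delta,\Ez\bar D\bar p\,x^\top}+\mathsf k+O(\varrho^2+\sqrt d),
\end{align*}
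where $\mathsf k=\Ez\ip{(D-\bar D)(g-\bar g),\bar p}$. The term containing $\mathbf e$ is $O(\sqrt d)$. Using \eqref{eq:cons2} and $\op\delta\le2R$, we get, uniformly in $V$ and $\tilde W$,
\begin{equation}\label{eq:onesided2}
\ip{\delta,\nabla\cR(V)-\nabla\cR_*(\tilde W)}\ge\tfrac12\|r-\bar r\|_2^2-C\varrho^2-|\mathsf k|-o(d).
\end{equation}

\subsubsection*{Step 3: The curvature term}

We show that $|\mathsf k|\le CM^2\varrho^2+(Ce^{-cM^2}+o(1))d$, uniformly in $V$. For smooth $\sigma$, this follows by splitting $\bar p$ into $T_M\bar p$ and its tail.

For the ReLU, let $s_i=\sqrt\mu\,\bar g_i$ and $t_i=\sqrt\mu\,\bar p_i$. We claim that for a suitable constant $C_3$,
\begin{equation}\label{eq:slab}
\frac1N\sum_i\varpi_i^2=o(1),\qquad\text{where }\ \varpi_i=\sup_{\alpha\ge0}\big(\Ez[|t_i|\mathbf 1\{|s_i|\le\alpha\}]-C_3\alpha\big)_+ .
\end{equation}
If $q\to0$ this is clear, as $\bar p$ is negligible. Let $q$ have a positive limit. By \eqref{eq:block}, $t_i=\sqrt\mu(h_J^2)_i+\tau\psi(s_i)$ up to an error whose mean square, averaged over $i$, is at most $C/m+o(1)$. On each block, $\Gamma_{11}=q+o(1)$. Since $|h_J^2|\le|\bar p_J|+C|w_J|$, exchangeability and concentration give $\Gamma_{22}\le Cq+o(1)$, with $C$ independent of $m$. For $(s,t)\sim\mathsf N(0,\Gamma)$ we have $|\psi(s)|\le|s|+\sqrt q$, and so
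\[
\E\big[(|t|+\tau|\psi(s)|)\mathbf 1\{|s|\le2\alpha\}\big]\le C\sqrt q\;\mathbb P(|s|\le2\alpha)+o(1)\le C_3\min(\alpha,1)+o(1).
\]
Apply Lemma \ref{lem:proj} on the block, with a continuous cutoff between the levels $\alpha$ and $2\alpha$. It transfers this bound to each neuron, up to an error that is $o(1)$ in mean square, for each fixed $\alpha\in(0,\infty]$. By monotonicity in $\alpha$, a finite grid controls the supremum to any accuracy. Letting $m\to\infty$ proves \eqref{eq:slab}.

Let $\Delta_i=\sqrt\mu\,|V_{i\cdot}-\bar W_{i\cdot}|$, so that $N^{-1}\sum_i\Delta_i^2\le\min(C\varrho^2/d,4R^2)$. The entries $D_{ii}$ and $\bar D_{ii}$ differ only if $|s_i|\le\sqrt\mu|g_i-\bar g_i|$. Split according to whether the right side exceeds $M\Delta_i$, and use \eqref{eq:subg}:
\[
\frac{|\mathsf k|}d\le\frac1N\sum_i\Big[M\Delta_i(C_3M\Delta_i+\varpi_i)+(Ce^{-cM^2}+o(1))\Delta_i\|t_i\|_2\Big].
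\]
The bound on $\mathsf k$ follows by Cauchy--Schwarz.

\subsubsection*{Step 4: Conclusion}

Eq.\ \eqref{eq:onesided2} and Step 3 give \eqref{eq:onesided} and \eqref{eq:EM} for the comparison of $W^k$ with $\tilde W^k$, with the additional favorable term $\frac12\|r-\bar r\|_2^2$. Step 2 of Section \ref{sec:mainproof} then yields \ref{B1}. Summing its one-step inequality with the additional term kept, and letting $d\to\infty$ and then $M\to\infty$, gives $\epsilon\sum_k\|r^k-\bar r^k\|_2^2=o(d)$. Since $|\cR(V)-\frac12\|\bar r\|_2^2|\le C\sqrt d\,\|r-\bar r\|_2$, Eq.\ \eqref{eq:cons2} completes the proof.\qed

\subsection{Unconstrained SGD: Proof of Theorem \ref{thm:plain}}

Let $\tn W=\op W+\sqrt\mu\max_i|W_{i\cdot}|$ and $\cK_R=\{\tn W\le R\}$, where $R$ now denotes an auxiliary constant. Put $\mathsf m(W)=\Ez f$. Thus $\mathsf m_i=\Phi(W_{i\cdot})$ with $\Phi(u)=\Ez\sigma_\mu(\ip{u,x})$. Let $\cR^c$ be the risk with $f$ replaced by $f-\mathsf m$. Then $\cR=\cR^c+\frac12|W^\top\mathsf m|^2$. As $\mathsf m$ is $C$-Lipschitz in Frobenius norm, on $\cB_R$ we have
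\begin{equation}\label{eq:mean}
\fr{\nabla\cR-\nabla\cR^c}\le C|\mathsf m|(1+|\mathsf m|).
\end{equation}
The next two lemmas are proved in Section \ref{sec:aux2}.

\begin{lem}[Regularity]\label{lem:reg}
On $\cK_R$, the map $\nabla\cR^c$ is bounded and $C$-Lipschitz for $\tn\cdot$. Also $\fr{\nabla\cR^c(V)-\nabla\cR^c(W)}\le C\fr{V-W}$ for $V\in\cB_R$ and $W\in\cK_R$.
\end{lem}

\begin{lem}[Strong consistency]\label{lem:strong}
Let $\bar W=OW$, with $W\in\cB_R$ deterministic. Then
\[
\tn{\nabla\cR^c(\bar W)-\nabla\cR_*(\bar W)}=o(1),\qquad \max_i\big(\sqrt\mu\,|\Phi(\bar W_{i\cdot})|+|\nabla\Phi(\bar W_{i\cdot})|\big)=o(1).
\]
\end{lem}

\subsubsection*{Step 1: The surrogate stays bounded}

We have $\tn{W^0}\le C$ w.h.p. The flow \eqref{eq:ode} is the gradient flow of the nonnegative function $\cR_*+\lambda\fr W^2$. Hence $\cR_*\le Cd$ and $\tr S\le Cd$ up to time $T$. It follows that $q\le C$ and $a\ge c$, and then \eqref{eq:tiedrisk} gives $|\beta|\le C$. For a top unit eigenvector $u$ of $S$ we have $u^\top(SK_0+K_0S)u\ge0$, so $u^\top\dot Su\le C\op S$. Thus $\op S\le C$ up to time $T$.

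The map $\mathcal H$ is locally Lipschitz in operator norm, uniformly in $d$, so the Euler scheme is bounded too. Since $\bar W^k$ is $W^0$ times a bounded matrix, there is an $R$ such that $\bar W^k\in\cK_{R-2}$ for all $k\le T/\epsilon$, w.h.p.

\subsubsection*{Step 2: The centered dynamics}

Let $\tilde W^k$ be gradient descent on $\cR^c+\lambda\fr W^2$ with step $\epsilon$, started from $W^0$. The laws of the $\bar W^k$ are invariant. So Lemma \ref{lem:strong} and bounded convergence give $\epsilon\sum_k\tn{\nabla\cR^c(\bar W^k)-\nabla\cR_*(\bar W^k)}=o(1)$. By Lemma \ref{lem:reg} and Gronwall's lemma,
\begin{equation}\label{eq:centered}
\max_k\tn{\tilde W^k-\bar W^k}=o(1).
\end{equation}

\subsubsection*{Step 3: The mean stays small}

Fix $\eta\in(0,1)$. Let $\cG$ be the set of $W^0$ such that, for all $k\le T/\epsilon$, $\tilde W^k\in\cK_{R-1}$ and every row $u$ of $\tilde W^k$ satisfies $\sqrt\mu|\Phi(u)|+|\nabla\Phi(u)|\le\eta^2$. The left side of this inequality is $C\sqrt\mu$-Lipschitz in $u$, and $\bar W^k$ is $C$-Lipschitz in $k\epsilon$ for $\tn\cdot$. So $\cG$ holds w.h.p., by \eqref{eq:centered} and Lemma \ref{lem:strong} on a finite grid of times.

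Two such rows satisfy $|\Phi(u)-\Phi(u')|\le C\eta|u-u'|$. This follows from Taylor's formula if $\sqrt\mu|u-u'|\le\eta$, and from the bound on $|\Phi|$ otherwise. By Lemma \ref{lem:reg}, the map $W^0\mapsto\tilde W^k$ is $C$-Lipschitz on $\cG$ in Frobenius norm. Hence $\mathsf m_i(\tilde W^k)$ is an odd $C\eta$-Lipschitz function on the symmetric set $\cG$. Extend it to an odd function of all $W^0$ with the same constant. The Gaussian Poincar\'e inequality gives $\E[\mathsf m_i^2\mathbf 1_\cG]\le C\eta^2/N$. Summing over $i$ and letting $\eta\to0$,
\begin{equation}\label{eq:msmall}
\epsilon\sum_k|\mathsf m(\tilde W^k)|^2=o(1).
\end{equation}

\subsubsection*{Step 4: Conclusion}

Let $u_k=\fr{W^k-\tilde W^k}$, and stop when $u_k$ first exceeds $1$. Before then, $W^k\in\cB_R$ and $|\mathsf m(W^k)|\le|\mathsf m(\tilde W^k)|+Cu_k$. The accumulated sampling noise is a martingale whose expected squared Frobenius norm is at most $C\epsilon d^2T=o(1)$. By Lemma \ref{lem:reg}, \eqref{eq:mean} and \eqref{eq:msmall},
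\[
u_k\le C\epsilon\sum_{j<k}u_j+o(1)\quad\text{uniformly in }k.
\]
So $\max_ku_k=o(1)$, and \eqref{eq:centered} gives the first claim. Clipping at $R$ would therefore be inactive w.h.p., and the claim on the risk follows from Theorem \ref{thm:deep}.\qed

\subsection{Unconstrained SGD: Proofs of auxiliary results}\label{sec:aux2}

We use the standard consequence $\|\phi-\Ez\phi\|_{L^p}\le C_p\|\nabla\phi\|_{L^p}$, $p\ge2$, of the Poincar\'e inequality for the data. A scalar function of $x$ is called \emph{moderate} if its $L^p$ norm is at most $C_p$ for every $p$.

\begin{proof}[Proof of Lemma \ref{lem:reg}]
In this proof $f$ is centered, $r=W^\top f-x$, $p=Wr$ and $b=Dp$. Then $\nabla\cR^c=\Ez[fr^\top+bx^\top]$. On $\cB_R$, the fields $f,r,p$ are centered and $C$-Lipschitz in $x$, so their unit marginals are moderate. On $\cK_R$, so are $\sqrt\mu f_i$ and $\sqrt\mu\,p_i$.

Between $V$ and $W$, each of $f,r,p$ changes by at most $C\fr{V-W}$ in $\|\cdot\|_2$. The change of $D$, multiplied by the field $p$ of $W$, obeys the same bound, by H\"older's inequality in each coordinate. This proves the Frobenius estimate.

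Now differentiate at $W\in\cK_R$ in a direction $\dot W$ with $\tn{\dot W}\le1$. The entries of $\dot D$ are moderate. For unit $v$, $\nabla_x\ip{v,\dot f}=\dot W^\top Dv+W^\top\dot Dv$ has moderate length. So the unit marginals of $\dot f$, and hence of $\dot r$, are moderate. So are $\sqrt\mu\dot f_i$, $\sqrt\mu\,\dot p_i$ and $\sqrt\mu\,\dot b_i$. This bounds the rows of $\Ez[\dot fr^\top+f\dot r^\top+\dot bx^\top]$ by $C/\sqrt\mu$, and it bounds the operator norms of the first two terms.

For the third term, it suffices to bound $\|\nabla_x\ip{v,\dot b}\|_2$. We have
\[
\nabla_x\ip{v,b}=W^\top\Lambda v+(W^\top DW-I)W^\top Dv,\qquad \Lambda=\diag\big(\sigma''(\sqrt\mu g_i)\sqrt\mu\,p_i\big).
\]
Here $D$ is bounded, and $\Lambda,\dot\Lambda,\dot D$ have moderate entries. After differentiation, these three matrices act directly on $v$ in every term except $W^\top\dot DADv$, where $A=WW^\top$. The $j$-th coordinate of $ADv$ has squared Lipschitz constant at most $C\mu\sum_iA_{ji}^2v_i^2$. Since $\mu|A_{i\cdot}|^2\le C$,
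\[
\|\dot DADv\|_2^2\le C\sum_j\|(ADv)_j\|_{L^4}^2\le C|A\,\Ez[D]v|^2+C\mu\sum_iv_i^2|A_{i\cdot}|^2\le C.
\]
This gives the Lipschitz bound on the convex set $\cK_R$. Boundedness follows from $\nabla\cR^c(0)=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:strong}]
\emph{Step 1: Rows.} By concentration, $\bar W\in\cK_{3R}$ w.h.p. We have $\nabla\Phi(\bar W_{i\cdot})=\Ez[(\sigma'(\sqrt\mu\,\bar g_i)-a)x]$. Since $\sigma''$ is odd, Lemma \ref{lem:noise}(b) applies to $\chi=\sigma'-a$, whose centering is negligible. It gives $N^{-1}\sum_i|\nabla\Phi(\bar W_{i\cdot})|^2=o(1)$, and this average is bounded. As $\E_O\mathsf m=0$, the Poincar\'e inequality on $SO(N)$ yields $\E|\mathsf m(\bar W)|^2\to0$. Lemma \ref{lem:haar}(c) now proves the second claim.

By \eqref{eq:cons}, \eqref{eq:mean} and Lemma \ref{lem:reg}, Lemma \ref{lem:haar}(c) also shows that all rows of $\nabla\cR^c(\bar W)-\nabla\cR_*(\bar W)$ are $o(\mu^{-1/2})$. By \eqref{eq:mean}, it remains to bound the operator norm of
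\begin{equation}\label{eq:opres}
O^\top(\nabla\cR-\nabla\cR_*)(\bar W)=\Big(a\,\Ez[\xi g^\top+g\xi^\top]+\Ez\xi\xi^\top-\frac\nu\mu I\Big)W-\Ez\xi x^\top+\Ez\zeta x^\top .
\end{equation}
Expand $\zeta$ by \eqref{eq:zeta}. By the Poincar\'e inequality for the data, the last term of \eqref{eq:zeta} contributes at most $C\op\Omega+C\sqrt\mu\max_i|\Omega_{i\cdot}|$. Here $\fr{A^\circ}^2\le Cd$, so $\mu\,\E|\Omega_{i\cdot}|^2\le C/m+C/d$. By concentration, the contribution is at most $Cm^{-1/2}+o(1)$.

Every other term of \eqref{eq:opres} is controlled by $\Ez ww^\top-\mu^{-1}\nu I$, or by a matrix $\Ez[\chi_\mu(Uh)x^\top]$ in the setting of Lemma \ref{lem:noise}, with $\chi$ odd and $h$ a $C$-Lipschitz function of $x$. We show that these have operator norm $o(1)$. Letting $m\to\infty$ then finishes the proof.

\emph{Step 2: Flat marginals are insensitive to $U$.} Let $\mathcal U$ be the convex set of matrices with $\op U\le1$ and $\max_i\|\omega_i\|_{L^4}\le C$. For large $C$ it contains $U$ w.h.p., by concentration. Let $\alpha_i=\Ez\nabla\chi(\omega_i)$, and let $\tilde w_i$ be $\mu^{-1/2}(\chi(\omega_i)-\ip{\alpha_i,\omega_i})$ minus its mean over $x$. On $\mathcal U$, derivatives in a direction $\dot U$ satisfy $|\dot\alpha_i|\le C\sqrt\mu|\dot U_{i\cdot}|$ and $\|\dot{\tilde w}_i\|_2\le C|\dot U_{i\cdot}|$. Lemmas \ref{lem:proj} and \ref{lem:haar}(c) give $\max_i|\alpha_i|=o(1)$. Since also $|\mathsf m|=o(1)$, it is enough to treat
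\[
Z=\Ez\tilde wx^\top,\qquad\text{and, for $\chi=\psi$ on the whole layer,}\qquad Z=\Ez\tilde w\tilde w^\top-\mu^{-1}\nu I .
\]
In both cases $\fr Z=o(\sqrt d)$, by Lemma \ref{lem:noise}(b) and \eqref{eq:self}. Lemma \ref{lem:haar}(c) then gives $\max_i|Z_{i\cdot}|=o(\mu^{-1/2})$.

We claim that on $\mathcal U$,
\begin{equation}\label{eq:rigid}
\|\ip{v,\dot{\tilde w}}\|_2\le C\sqrt\mu\,\|v\|_\infty\fr{\dot U}.
\end{equation}
Let $\odot$ be the entrywise product, $\alpha^j=(\alpha_{ij})_i$, and $\tilde\Lambda^j=(\partial_j\chi(\omega_i)-\alpha_{ij})_i$. Up to centering,
\[
\ip{v,\dot{\tilde w}}=\sum_j\ip{v\odot\tilde\Lambda^j,\dot Uh^j}-\sum_j\ip{v\odot\dot\alpha^j,Uh^j}.
\]
The second sum obeys \eqref{eq:rigid} by the bound on $\dot\alpha_i$. The $x$-gradient of the first has length at most
\[
C\sum_j|\dot U^\top(v\odot\tilde\Lambda^j)|+C\sqrt\mu\sum_{j,l}\big|v\odot(\partial_{jl}\chi(\omega_i))_i\odot\dot Uh^j\big| .
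\]
The field $\tilde\Lambda^j$ is centered, so $\op{\tilde\Lambda^j}\le C\sqrt\mu$ by the Poincar\'e inequality. This bounds the first term as required, and H\"older's inequality bounds the second. One more use of the Poincar\'e inequality proves \eqref{eq:rigid}.

\emph{Step 3: Net argument.} Let $\mathcal V=\{|v|\le1,\ \|v\|_\infty\le\eta/\sqrt\mu\}$. Every unit vector is the sum of an element of $\mathcal V$ and a vector of $\ell_1$ norm at most $\sqrt\mu/\eta$. The second part contributes $o(1)$ to $Z^\top v$, by the bound on the rows. So we need only bound $v^\top Zu$ for $v\in\mathcal V$, where $u$ ranges over the unit ball in the first case and over $\mathcal V$ in the second.

For fixed $v$, averaging over signed permutations of the rows of $U$ turns $|Z^\top v|^2$ into $|v|^2\fr Z^2/n=o(1)$. Hence $v^\top Zu=o(1)$ for each fixed pair, uniformly. By \eqref{eq:rigid}, this quantity is $C\eta$-Lipschitz on $\mathcal U$. It exceeds $C_4\eta$ on $\mathcal U$ with probability at most $Ce^{-cC_4^2n}$. Each of the two convex bodies has a $\frac14$-net of size $e^{Cn}$ in its own norm. Taking $C_4$ large gives $\op Z\le C\eta+o(1)$, and $\eta$ is arbitrary.
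\end{proof}

\subsection{Necessity: Proof of Theorem \ref{thm:nec}}

Take any sequence $0\preceq S_0\preceq I$ and a small fixed $t>0$. Let $W^0=OW$ with $W^\top W=tS_0$, and let $\varsigma=x^\top S_0x/d$. For fixed $x$, each of the $d$ output coordinates is $C\sqrt d$-Lipschitz in $O$. The total variance of the output is therefore at most $Cd^2/N=o(d)$. By Lemma \ref{lem:proj}, its mean is $a(t\varsigma)\,tS_0x+o(\sqrt d)$. Thus
\[
\frac{\cR(W^0)}d=\frac{\tr K_0}{2d}-t\,\Ez[\varsigma\,a(t\varsigma)]+\frac{t^2}{2d}\Ez\big[a(t\varsigma)^2|S_0x|^2\big]+o(1).
\]
By \eqref{eq:tiedrisk}, $\cR_*(W^0)/d$ is the same expression with $a(t\,\Ez\varsigma)$ in place of $a(t\varsigma)$. For $\tanh$ we have $a(q)=1-q+O(q^2)$, so the difference is $t^2\Var\varsigma+O(t^3)+o(1)$. The hypothesis forces $\limsup_d\Var\varsigma\le Ct$ for all small $t$, that is, $\Var\varsigma\to0$. The symmetric part of a matrix of norm at most one is a difference of two matrices such as $S_0$. This gives \ref{A2}.\qed

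\appendix
\section{Technical lemmas}

\begin{lem}\label{lem:haar}
Let $U$ be Haar on $SO(n)$. Lipschitz constants refer to the Frobenius norm.
\begin{enumerate}[label=(\alph*)]
\item $\Var\phi(U)\le\frac Cn\E\fr{\nabla\phi}^2$. A $\Lambda$-Lipschitz function deviates by $t$ from its mean or median with probability at most $Ce^{-cnt^2/\Lambda^2}$. If $\phi$ is $\Lambda$-Lipschitz only on $\cG$, and $\mathbb P(\cG,\phi\le t_0)\ge\frac12$, then $\mathbb P(\cG,\phi>t_0+t)$ obeys the same bound.
\item Let $H(U)$ be a field in $\mathbb R^n$ that is $\Lambda$-Lipschitz for $\|\cdot\|_2$ on a set $\cG$ with $\mathbb P(\cG)\ge0.9$. If $\E\|\ip{v,H}\|_2^2\le\Lambda^2$ for all unit $v$, then $\mathbb P(\cG,\op H>C\Lambda)\le Ce^{-n}$.
\item Let $n/\mu\ge cd$ and $\log n=o(d)$. Let $\phi_1,\dots,\phi_n\ge0$ be identically distributed and $C\sqrt\mu$-Lipschitz on a set of probability $1-o(1)$. If $n^{-1}\sum_i\phi_i^2=o(1)$, then $\max_i\phi_i=o(1)$.
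\end{enumerate}
\end{lem}

\begin{proof}
The first two statements in (a) follow from the logarithmic Sobolev inequality on $SO(n)$ \cite[Chapter 5]{Mec19}. For the third, extend $\phi$ from $\cG$ with the same constant; the extension has a median at most $t_0$. For (b), apply this to $\|\ip{v,H}\|_2$ with $t_0=3\Lambda$, for $v$ in a $\frac12$-net of size $5^n$. For (c), note that $\mathbb P(\phi_1>\eta)\to0$ for each $\eta>0$, and take a union bound over $i$.
\end{proof}

\begin{lem}\label{lem:proj}
Let $u$ be uniform on the unit sphere of $\mathbb R^n$, and let $e_1,\dots,e_k$ be a bounded number of vectors of bounded length. Let $\phi$ range over a locally equicontinuous family with uniform polynomial growth. Then $\E\phi((\sqrt n\ip{u,e_j})_j)$ differs by $o(1)$, uniformly, from the expectation of $\phi$ under the centered Gaussian law with covariance $(\ip{e_j,e_l})_{j,l}$. If the growth is at most quadratic, then in the setting of \eqref{eq:setup} we also have $\Var_U(\Ez\phi(\omega_i))\to0$.
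\end{lem}

\begin{proof}
For the first claim, write $u$ as a normalized Gaussian vector. For the second, we follow \cite{DF84}. The variance equals $\Ez\operatorname{Cov}_U(\phi(\omega_i),\phi(\omega_i'))$. Since $\Ez\ip{h^j,h^{l\prime}}^2\le Cd$, the first claim shows that this covariance tends to zero in probability. It is bounded by $C(1+|z|^2/d)(1+|z'|^2/d)$, which is uniformly integrable by \ref{A1}.
\end{proof}

\end{document}
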